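# Multi-label classification: how much more computation does subset accuracy need than Hamming loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamming Loss (HL) and Subset Accuracy (SA) have the same Bayes classifier whenever one label vector has conditional probability above $1/2$. We ask whether they are then equally easy to optimize. Suppose that $c$ labels are given by halfspaces with margin $\gamma$, and that the label vector of each instance is corrupted with probability at most $\eta<1/3$. Learning the labels separately gives HL $\eta$ in polynomial time, but bounds the Subset Loss ($1-$SA) only by $c\eta$. We determine the price of removing this factor $c$. For every odd $k<c/2$, we learn a linear classifier with HL $\eta+\epsilon$ and Subset Loss $c\eta/k+\epsilon$ in time $\gamma^{-O(k)}$, using statistical queries of tolerance about $\gamma^k$. Conversely, no learner making polynomially many queries of tolerance $\gamma^a$, with $a<k+1$, can guarantee Subset Loss below $c\eta/k$. Both the exponent and the constant are therefore exact in the statistical query model. For even $k$ the two bounds differ by a factor $1+1/c$. For Ranking Loss the corresponding answer is $c\eta/(2k)+O(\eta)$.

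## 1 Introduction

In multi-label classification (MLC), a prediction consists of $c$ binary decisions, and there are several reasonable ways to score it. Hamming Loss (HL) counts the wrong decisions. Subset Accuracy (SA) requires all of them to be right. Ranking Loss (RL) checks whether relevant labels are placed above irrelevant ones. Since one classifier is usually reported on all three, it matters whether success on one can be carried over to the others.

Two kinds of answer are available. Dembczyński et al. [2] compared Bayes classifiers. They showed that those of HL and SA can be far apart, but coincide when the most likely label vector has probability above $1/2$. Wu and Zhu [1] compared generalization bounds for kernel classes. A guarantee for HL transfers to SA at the cost of a factor $c$, and they avoid this factor on the empirical risk by minimizing a surrogate designed for SA. Later work reduced the dependence of such bounds on $c$ [3, 4] and constructed consistent surrogates [5]. None of this tells us whether an *efficient* learner can avoid the factor $c$, because a convex surrogate risk may stay large even when the class contains an excellent classifier.

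We study this question in a setting with neither of the known obstacles. The labels come from a large-margin linear classifier, and at each instance the label vector is corrupted with probability at most $\eta$. The two measures share a Bayes classifier, this classifier lies in the hypothesis class, and few examples suffice to match its risk. For $c=1$ this is the Massart noise model [6], where error $\eta+\epsilon$ is achievable in polynomial time [7–10] and is optimal for statistical query (SQ) learners [11, 12]. For $c$ labels, these results place the best efficiently achievable Subset Loss somewhere between $\eta$ and $c\eta$.

Table 1 gives the answer. For HL, a polynomial budget of higher degree buys nothing. For Subset Loss, the optimal guarantee is inversely proportional to the degree.

**Table 1:** Main results for fixed $c,\eta$ and odd $k$ with $(c+1)\eta\le k<c/2$, as $\gamma\to0$. Logarithmic factors and arbitrarily small additive errors are omitted.

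| Learner | Resources | Hamming Loss | Subset Loss | Ranking Loss | Source |
|---|---|---|---|---|---|
| Nonconvex risk minimization | $\gamma^{-2}$ examples, unlimited time | $\le\eta$ | $\le\eta$ | $\le\eta$ | from [1] |
| Binary Relevance | $\gamma^{-2}$ examples, polynomial time | $\le\eta$ | $\le c\eta$ | $\le c\eta$ | from [1, 9] |
| Algorithm $\mathcal A^k$ | $\gamma^{-2k}$ examples or tolerance $\gamma^k$, polynomial time | $\le\eta$ | $\le\frac{c\eta}{k}$ | $\le\frac{c\eta}{2k}+\eta$ | This paper |
| Every SQ learner | tolerance $\gamma^a$ with $a<k+1$, polynomially many queries | $\ge\eta$ (cf. [12]) | $\ge\frac{c\eta}{k}$ | $\ge\frac{c\eta}{2k}$ | This paper |

We make three contributions: (1) a kernel algorithm that learns parities of up to $k$ labels, uses them only to reweight the training examples, and returns an ordinary linear classifier; (2) a matching lower bound, which holds for predictors of any form; and (3) the extension of both bounds to RL.

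Section 2 fixes the setting, and Section 3 presents the tools and the algorithm. Section 4 treats HL and SA, and Section 5 treats RL. Section 6 discusses related work and limitations, and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[c]=\{1,\dots,c\}$, and $[\![\cdot]\!]$ for the indicator. We set $\operatorname{sgn}(u)=1$ for $u>0$ and $-1$ otherwise. The family of nonempty subsets of $[c]$ with at most $k$ elements is $\mathcal S_k$, so $|\mathcal S_k|\le c^k$. For $\mathbf y\in\{-1,+1\}^c$, the *parity* of $\mathbf y$ on $S$ is $y_S=\prod_{j\in S}y_j$.

### 2.1 Problem setting

Examples $(\mathbf x,\mathbf y)$ are drawn from a distribution $D$ on $\mathbb R^d\times\{-1,+1\}^c$. We identify $\mathbf y$ with its set $Y$ of relevant labels. A classifier is a map $H$ from instances to label vectors. It is *linear* if $H_j(\mathbf x)=\operatorname{sgn}\langle\mathbf w_j,\mathbf x\rangle$ for all $j$. When learning from examples, $\mathbb R^d$ may be replaced by the feature space of a kernel, as in [1].

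A *statistical query* of tolerance $\tau$ [14] is a function $\varphi(\mathbf x,\mathbf y)\in[-1,1]$. A valid oracle answers it with any number within $\tau$ of $\mathbb E_D\varphi$. An SQ learner accesses $D$ only through adaptively chosen queries. Gradient methods for Lipschitz convex risks, including the surrogate risks of [1], have SQ implementations with polynomially many queries of inverse polynomial tolerance [15].

### 2.2 Evaluation measures

For a predicted label vector $\mathbf z$ and a score vector $\mathbf f$, the measures are as follows.

**Hamming Loss:** $\displaystyle L_h(\mathbf z,\mathbf y)=\frac1c\sum_{j=1}^c[\![z_j\ne y_j]\!]$.

**Subset Loss:** $L_s(\mathbf z,\mathbf y)=[\![\mathbf z\ne\mathbf y]\!]$. Subset Accuracy is $1-L_s$.

**Ranking Loss:** $\displaystyle L_r(\mathbf f,\mathbf y)=\frac1{|Y|(c-|Y|)}\sum_{i\in Y}\sum_{j\notin Y}[\![f_i\le f_j]\!]$, taken to be $0$ when $Y$ is $\emptyset$ or $[c]$.

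The corresponding risks under $D$ are $R^h$, $R^s$ and $R^r$.

## 3 Computational analysis techniques

This section states our assumption, one tool for upper bounds, one tool for lower bounds, and the algorithm.

**Assumption 1 (Margin and bounded noise).** Let $0<\gamma\le1$ and $0<\eta<1/3$. There is a linear classifier $H^*$ with $\|\mathbf w_j^*\|\le1$ for all $j$ such that, for almost every $\mathbf x$:

1. $\|\mathbf x\|\le1$ and $|\langle\mathbf w^*_j,\mathbf x\rangle|\ge\gamma$ for all $j$;
2. $\Pr(\mathbf y\ne H^*(\mathbf x)\mid\mathbf x)\le\eta$.

The corruption may depend on $\mathbf x$ and may affect any set of labels. Under this assumption $H^*$ is Bayes optimal for both HL and SA.

The problem is also statistically easy. Apply [1, Theorem 4] with the ramp loss $\min\{1,\max\{0,1-u\}\}$ and norm bound $\sqrt c/\gamma$. The surrogate loss of the weights $\mathbf w^*_j/\gamma$ equals the Subset Loss of $H^*$. Hence the empirical minimizer has $R^s\le R^s(H^*)+\epsilon$ once it sees $O(c^2/(\gamma\epsilon)^2)$ examples. This minimization, however, is not convex.

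Our first tool is the inequality behind the Perspectron algorithm of Chandrasekaran et al. [9].

**Lemma 1 (The separation inequality [9]; proof in Appendix A.1).** *Let $|f^*|\ge\gamma'>0$, and let $y$ be a random sign with $\Pr(y\ne\operatorname{sgn}f^*)\le\eta$. For any real $f$, with $s=\operatorname{sgn}f$ and $e=[\![s\ne y]\!]$,*
$$\mathbb E\left[\frac{s(\eta-e)}{|f|+\gamma'}\right](f^*-f)\ \ge\ \mathbb E[e]-\eta .$$

The second tool says that a learner of limited precision can exploit the noise bound on only $k$ labels at a time.

**Theorem 1 (The base theorem for lower bounds).** *Fix $c,k\ge1$, $\eta\in(0,1/3)$, $\epsilon\in(0,1)$ and $0<a<k+1$. Let $p$ be a distribution on subsets of $[c]$ such that*
$$\Pr_{Y\sim p}(Y\cap S\neq\emptyset)\le\eta\qquad\text{for all }S\in\mathcal S_k.\tag{1}$$
*There is $\zeta>0$ such that the following holds for all sufficiently small $\gamma$. Take any loss $L$ with values in $[0,1]$, and any SQ learner making at most $\exp(\gamma^{-\zeta})$ queries of tolerance $\gamma^a$. Then there are a distribution satisfying Assumption 1 in dimension $d\le\gamma^{-2}$ and a valid oracle for which, with probability at least $0.99$, the learner's risk is at least*
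$$\inf_{\mathbf z}\ \mathbb E_{Y\sim p}\,L(\mathbf z,Y)-\epsilon .$$

*Proof (sketch; full proof in Appendices A.2–A.5).* We construct data whose labels appear to be drawn from $p$ independently of $\mathbf x$. Each halfspace is hidden at the price of a rare region of instances in which its clean label is forced to be $-1$. If the labels in a set $B$ are forced at the same instance, imitating $p$ there requires noise $\Pr_p(Y\cap B\ne\emptyset)$. By (1), this is affordable when $|B|\le k$. Instances with $|B|>k$ are diluted with extra clean examples, in a way that preserves every $k$-wise marginal of $B$. Noticing the dilution requires correlating $k+1$ hidden objects, and each costs a factor close to $\gamma$ in tolerance. ∎

**The algorithm $\mathcal A^k$.** We allow $k<c/2$ or $k=c$, and define a distribution $\nu$ on $\mathcal S_k$ and a number $K$.

- If $k<c/2$, let $c_k=c$ for odd $k$ and $c_k=c+1$ for even $k$. Let $\nu$ be the law of $S'\cap[c]$, where $S'$ is a uniform $k$-subset of $[c_k]$. Put $K=c_k/k$.
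- If $k=c$, let $\nu$ be uniform on $\mathcal S_c$ and put $K=2$.

The algorithm maintains $\mathbf W=(\mathbf w_S)_{S\in\mathcal S_k}$, with one model for each parity:
$$f_S=\langle\mathbf w_S,\mathbf x^{\otimes|S|}\rangle,\qquad s_S=\operatorname{sgn}f_S,\qquad e_S=[\![s_S\ne y_S]\!].$$
Only the singleton models are used for prediction, so $H_{\mathbf W}(\mathbf x)=(s_{\{1\}},\dots,s_{\{c\}})$ is linear.

We use two systems of weights. They may depend on $\mathbf W$ and $\mathbf x$, but not on $\mathbf y$. Weights not mentioned are zero.

- *Hamming weights.* Put $\lambda^h_S=1/c$ for each singleton $S$.
- *Subset weights.* Call $\mathbf x$ *consistent* if $s_S=\prod_{j\in S}s_{\{j\}}$ for all $S\in\mathcal S_k$. In that case put $\lambda^s_S=K\nu(S)$. Otherwise take a smallest violating set $S$ and an element $j\in S$, by a fixed rule. Give weight $1/(1-3\eta)$ to each of $S$, $S\setminus\{j\}$ and $\{j\}$.

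For either system, define $\mathbf G=(\mathbf G_S)_{S\in\mathcal S_k}$ by
$$\mathbf G_S(\mathbf x,\mathbf y)=\lambda_S\,\frac{s_S(\eta-e_S)}{|f_S|+\gamma^k}\ \mathbf x^{\otimes|S|}.\tag{2}$$
Let $\mu=\max\{K,3/(1-3\eta)\}$ and $\alpha=\epsilon\gamma^{2k}/(16\mu^2)$. Starting from $\mathbf W=0$, repeat the following steps.

1. Estimate $R^h(H_{\mathbf W})-\eta$ and $R^s(H_{\mathbf W})-K\eta$ to within $\epsilon/4$.
2. If both estimates are at most $3\epsilon/4$, return $H_{\mathbf W}$.
3. Otherwise take the weights of a measure that failed the test, form an estimate $\hat{\mathbf G}$ of $\mathbb E_D\mathbf G$, and set $\mathbf W\leftarrow\mathbf W+\alpha\hat{\mathbf G}$.

## 4 Learning guarantees for Hamming and Subset Loss

We first relate both measures to parity errors. We then analyze $\mathcal A^k$, derive the lower bounds, and compare the two.

**Lemma 2 (The relationship between parity errors and the two measures).** *For all $\mathbf W$, $\mathbf x$ and $\mathbf y$,*
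$$\sum_S\lambda^h_S(e_S-\eta)=L_h(H_{\mathbf W}(\mathbf x),\mathbf y)-\eta,\qquad\sum_S\lambda^s_S(e_S-\eta)\ge L_s(H_{\mathbf W}(\mathbf x),\mathbf y)-K\eta .$$

The proof is in Appendix B.1. At a consistent instance, any mistake in the label vector spoils at least a $1/K$ fraction of the parities under $\nu$. At an inconsistent instance, one of three parity models is wrong whatever $\mathbf y$ is, and noise below $1/3$ cannot account for that.

### 4.1 Learning guarantees of Algorithm $\mathcal A^k$

**Theorem 2 (Learn parities of order $k$, Hamming and Subset Loss upper bounds).** *Suppose Assumption 1 holds, let $\epsilon\in(0,1)$, and put $T=64c^k\mu^2\gamma^{-2k}\epsilon^{-2}$. Then $\mathcal A^k$ returns a linear classifier $H$ with*
$$R^h(H)\le\eta+\epsilon\qquad\text{and}\qquad R^s(H)\le K\eta+\epsilon$$
*in either of the following implementations.*

1. *It makes $O(T(cd)^k)$ statistical queries of tolerance $\Omega(\epsilon\gamma^k/(\mu c^{k/2}))$.*
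2. *It uses $n=O(T\epsilon^{-2}\log T)$ examples and $\operatorname{poly}(n)$ kernel evaluations and arithmetic operations, and succeeds with probability at least $3/4$.*

*Proof (sketch; full proof in Appendix B.2).* A parity of at most $k$ labels is a halfspace of margin $\gamma^k$ in the tensor features. Its noise rate is still at most $\eta$, because Assumption 1 bounds the noise of the whole vector. By Lemmas 1 and 2, each update moves $\mathbf W$ toward the true parity models. ∎

Taking $k=c$ shows that, for any fixed number of labels, Subset Loss $2\eta+\epsilon$ is achievable in polynomial time.

### 4.2 Limits of all statistical query algorithms

**Theorem 3 (Any SQ algorithm, Hamming and Subset Loss lower bounds).** *Fix $c,k,\eta,\epsilon$ and $0<a<k+1$. With the quantifiers of Theorem 1, each of the following can be forced on a learner of tolerance $\gamma^a$:*
$$R^h\ge\eta-\epsilon,\qquad R^s\ge\min\Big\{\frac{c\eta}k,\frac c{c+1}\Big\}-\epsilon,\qquad R^s\ge1-e^{-c\eta/k}-\epsilon .$$

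*Proof (sketch; full proof in Appendix B.3).* Apply Theorem 1 to labels that are, respectively, identical, mutually exclusive and independent. ∎

**Corollary 1 (Large label spaces).** *Fix any $\eta\in(0,1/3)$. No SQ learner whose number of queries and inverse tolerance are polynomial in $(c,d,1/\gamma)$ guarantees a positive constant Subset Accuracy under Assumption 1.*

### 4.3 Comparisons

Fix $c$, $\eta$ and an odd $k$ with $(c+1)\eta\le k<c/2$, and let $k<a<k+1$. Consider learners making polynomially many queries of tolerance $\gamma^a$. By Theorems 2 and 3, their best possible guarantees as $\gamma\to0$ are exactly
$$\eta\ \text{ for Hamming Loss},\qquad\frac{c\eta}{k}\ \text{ for Subset Loss}.$$
One classifier attains both. For even $k$, the second value lies between $c\eta/k$ and $(c+1)\eta/k$.

For example, let $c=100$ and $\eta=0.005$, so that the Bayes classifier has SA at least $99.5\%$. The best SA that can be guaranteed is $50\%$ for $k=1$, about $83\%$ for $k=3$, and $90\%$ for $k=5$.

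The case $k=1$ says that the transfer $R^s\le cR^h$ used in [1] gives the optimal guarantee among all efficient SQ learners until the tolerance falls to about $\gamma^2$. No change of surrogate improves it. The obstacle is computational, since with unlimited queries a constant tolerance suffices: one queries the Subset Loss of every classifier whose weights lie in a $\gamma/2$-net.

## 5 Learning guarantees for Ranking Loss

We again begin with a relationship between the measures. For a classifier $H$, define two score functions by $f^\pm_j(\mathbf x)=H_j(\mathbf x)\pm j/(c+1)$. Both have the signs of $H$, and they break its ties in opposite orders.

**Lemma 3 (The relationship between the three measures).** *For all $\mathbf x$ and $\mathbf y$,*
$$\tfrac12\big[L_r(\mathbf f^+(\mathbf x),\mathbf y)+L_r(\mathbf f^-(\mathbf x),\mathbf y)\big]\le\tfrac12L_s(H(\mathbf x),\mathbf y)+L_h(H(\mathbf x),\mathbf y).$$

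**Theorem 4 (Ranking Loss upper and lower bounds).** *Let $c\ge2$. From the classifier of Theorem 2, two further risk estimates of accuracy $\epsilon/4$ select a score function with*
$$R^r\le\frac{K\eta}2+\eta+2\epsilon.$$
*Conversely, with the quantifiers of Theorem 1, a learner of tolerance $\gamma^a$ with $a<k+1$ can be forced to have*
$$R^r\ge\frac12\min\Big\{\frac{c\eta}k,\frac c{c+1}\Big\}-\epsilon.$$

Both proofs are in Appendix C. In its computational cost, RL thus behaves like Subset Loss, with half the leading constant.

## 6 Discussions

**Relation to the analyses in [1] and [2].** Those papers compare the measures through their estimation errors and their Bayes classifiers. Our setting removes both differences, and a computational one remains. It agrees with the conclusion of [1] that the label size is decisive. It also shows that the advantage of optimizing SA directly in large label spaces cannot become a distribution-free guarantee for efficient SQ methods.

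**Relation to learning with noise.** The update (2) is the Perspectron update [9]; see also [8, 10]. What we add is the joint training of parity models with weights that depend on their consistency. This avoids the factor $2$ in the usual analysis of nearest-codeword decoding, and it makes the output linear.

Lemma A.1 is a discrete version of the shifted periodic distributions of Nasser and Tiegel [12], who built on Diakonikolas and Kane [11]. Daniely [17] approximated modular constraints by low-degree polynomials to prove hardness for halfspaces. Hiding a distribution behind random tables follows the planted constraint problems of Feldman et al. [16]. The new parts are the coupling of labels in Lemma A.2 and the use of two table sizes, which give the exact constant and the exact exponent.

The closest lower bound with more than two outcomes is that of Diakonikolas et al. [13] for multiclass linear classifiers with random noise. In their instances one row of the noise matrix is a convex combination of the others. This is impossible when the correct label always has probability above $1/2$, so those instances do not satisfy Assumption 1.

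**Relation to label-subset methods.** RAkEL [18] interpolates between Binary Relevance and Label Powerset through subsets of $k$ labels. Parities of labels have been used as error-correcting outputs [19, 20]. Our results give a setting in which working with $k$ labels at a time is an optimal use of computation.

**Limitations.** The lower bounds are worst-case and asymptotic in $\gamma$, with large constants, and we make no empirical claim. They are proved only for SQ learners. For unrestricted algorithms they are evidence of hardness, and the exact exponent need not carry over. We do not close the gap of $\eta/k$ for even $k$. For fixed $c\ge2$ and polynomial time of unrestricted degree, we locate the optimal Subset Loss only between $\eta$ and $2\eta$.

## 7 Conclusions

Hamming Loss and Subset Accuracy can share a Bayes classifier that is statistically easy to learn, and still differ in computational cost. Under bounded noise, the efficient guarantee for Hamming Loss is $\eta$. For Subset Loss it is $c\eta/k$, where $k$ is the exponent of the precision available to the learner. It remains to find distributional conditions under which this dependence on $c$ disappears.

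## A Computational analysis techniques

### A.1 Background and the separation inequality

We use two published results.

**Mean estimation [15].** The mean of a function of $(\mathbf x,\mathbf y)$ with values in the Euclidean unit ball of $\mathbb R^{d'}$ can be estimated to Euclidean error $\epsilon'$ with $O(d')$ queries of tolerance $\Omega(\epsilon')$.

**Polynomial tails [22, Theorem 9.23].** If $X$ is a nonzero polynomial of degree at most $\ell$ in independent uniform signs and $z\ge(2e)^{\ell/2}$, then $\Pr(|X|\ge z\|X\|_2)\le\exp(-\frac{\ell}{2e}z^{2/\ell})$.

*Proof of Lemma 1.* The left side equals
$$(\mathbb E[e]-\eta)\cdot\frac{|f|-sf^*}{|f|+\gamma'}.$$
If $s=\operatorname{sgn}f^*$, the first factor is nonpositive and the second is at most $1$. Otherwise the first factor is at least $1-2\eta>0$ and the second is at least $1$. In both cases the product is at least the first factor. ∎

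### A.2 Hiding one label

Let $r=2m+1$, and give $\Omega=\{0,\dots,Q-1\}^r$ the uniform measure. An *$m$-junta* is a function of at most $m$ coordinates. Write $F\equiv_mF'$ if $\mathbb E[Fh]=\mathbb E[F'h]$ for every $m$-junta $h$.

**Lemma A.1 (The one-label construction).** *Let $\delta\in(0,1)$, $\theta>0$ and $m\ge1$. For every sufficiently large $Q$, there are nonnegative functions $P_0,P_1,P_*$ on $\Omega$ with disjoint supports, a function $\xi$, and a polynomial $\psi$ of degree $g\le4\sqrt{m/\delta}+10$ such that:*

1. *$\psi>0$ on the support of $P_1$, and $\psi<0$ on the rest of $\Omega$;*
2. *$\mathbb EP_0=\mathbb EP_*=1$ and $(1-\delta)P_0+\delta P_*\equiv_m1$;*
3. *$P_1+\xi\equiv_mP_0$ and $|\xi|\le\theta P_*$.*

*Proof.* Take $Q\ge\max\{m,4\}$ and let $\sigma(u)=\sum_iu_i$. Define
$$U=Q\,[\![\sigma\bmod Q=0]\!],\qquad U'=\frac Q{Q-2}\,[\![\sigma\bmod Q\notin\{0,1\}]\!].$$
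Given any $2m$ coordinates, $\sigma\bmod Q$ is uniform. Hence $U\equiv_{2m}U'\equiv_{2m}1$.

Let $I=\{q\in\mathbb Z:|q-m|\le\sqrt{m/\delta}+2\}$. For $i\in\{0,1\}$ let $V_i=Q\,[\![\sigma\in QI+i]\!]$, and put $\beta=\mathbb EV_0$. Thus $\beta$ is the probability that $\sigma/Q\in I$ under the density $U$.

Under this density the first $2m$ coordinates are independent and uniform. Their sum divided by $Q$ has mean within $1$ of $m$, has variance at most $m/6$, and lies within $1$ of $\sigma/Q$. Chebyshev's inequality gives $\beta\ge1-\delta/6$. Consequently $\rho:=(1-\delta)/\beta\le1-\delta/2$. Set
$$P_0=\frac{V_0}\beta,\qquad P_1=\frac{V_1}\beta,\qquad P_*=\frac{\rho(U-V_0)+(1-\rho)U'}\delta.$$
These functions are nonnegative, their supports are disjoint, and $P_*\ge U'/2$. Also $\mathbb EP_0=1$ and $(1-\delta)P_0+\delta P_*=\rho U+(1-\rho)U'\equiv_m1$. This proves item 2.

For item 1, take
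$$\psi(u)=-\prod_{q\in I}\Big((\sigma(u)-Qq-1)^2-\tfrac14\Big).$$
If $\sigma\in QI+1$, exactly one factor is negative and the others are positive. Otherwise all factors are positive. The degree is $2|I|\le4\sqrt{m/\delta}+10$.

For item 3, let $\Pi$ be the orthogonal projection onto the span of the $m$-juntas, and put $\xi=U'\cdot\Pi(P_0-P_1)$. For an $m$-junta $h$, the product $h\,\Pi(P_0-P_1)$ is a sum of $2m$-juntas. Therefore
$$\mathbb E[\xi h]=\mathbb E[h\,\Pi(P_0-P_1)]=\mathbb E[h(P_0-P_1)],$$
which is $P_1+\xi\equiv_mP_0$.

It remains to bound $\xi$. The mass function of a sum of two independent uniform coordinates changes by at most $Q^{-2}$ between consecutive integers. Adding further independent coordinates preserves this bound. A set $J$ with $|J|\le m$ leaves at least two coordinates free, so
$$\big|\mathbb E[V_0-V_1\mid u_J]\big|\le|I|/Q.$$
The orthogonal decomposition of a product space [22, Section 8.3] gives
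$$\Pi F=\sum_{|J|\le m}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[F\mid u_{J'}],$$
a sum of at most $3^r$ terms. Hence $|\xi|\le2P_*\cdot3^r|I|/(\beta Q)$, which is at most $\theta P_*$ for large $Q$. ∎

### A.3 Coupling the labels

In Theorem 1 we may assume that $p$ has full support and satisfies (1) strictly. To arrange this, mix $p$ with weight $\epsilon/2$ of a full-support distribution that gives $\emptyset$ mass above $1-\eta$. Every expected loss changes by at most $\epsilon/2$. We make this assumption for the rest of Appendix A.

In the next lemma, $Y$ is the observed label set, $Z$ is the clean label set, and $B$ is the set of labels forced to be irrelevant.

**Lemma A.2 (The coupling).** *For all sufficiently small $\delta>0$, there is a strictly positive distribution $\pi$ on the triples $(Y,Z,B)$ of subsets of $[c]$ with $Z\cap B=\emptyset$ such that:*

1. *$Y\sim p$;*
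2. *given $Y$, the events $\{j\in B\}$ have probability $\delta$ and are $k$-wise independent;*
3. *$\pi(Y\ne Z\mid Z,B)<\eta$ for all disjoint $Z,B$.*

*Proof.* Let $b_\delta(B)=\delta^{|B|}(1-\delta)^{c-|B|}$ and
$$\omega(B)=1+\frac1{\eta\,p(\emptyset)}\sum_{|S|=k+1}\ \prod_{j\in S}\big([\![j\in B]\!]-\delta\big).$$
As $\delta\to0$, $\omega(B)$ tends to $1+\binom{|B|}{k+1}/(\eta\,p(\emptyset))$, so $\omega>0$ for small $\delta$. Under $b_\delta$, each product above is orthogonal to every function of at most $k$ of the indicators. Thus $b_\delta\omega$ is a distribution with the same $k$-wise marginals as $b_\delta$.

Draw $Y\sim p$. Then draw $B$ from $b_\delta\omega$ if $Y=\emptyset$, and from $b_\delta$ otherwise. This gives items 1 and 2. Let $p_B$ be the law of $Y$ given $B$. As $\delta\to0$,
$$p_B(Y\cap B\ne\emptyset)=\frac{p(Y\cap B\ne\emptyset)}{1+p(\emptyset)(\omega(B)-1)}\ \longrightarrow\ \frac{p(Y\cap B\ne\emptyset)}{1+\binom{|B|}{k+1}/\eta}.$$
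The limit is below $\eta$. For $|B|\le k$ this follows from the strict form of (1), and for $|B|>k$ the denominator exceeds $1/\eta$. So for small $\delta$ we have $p_B(Y\cap B\ne\emptyset)+\delta<\eta$ for every $B$.

Now toss an independent coin with probability $\delta$ of heads. If it shows heads, or if $Y\cap B\ne\emptyset$, *redraw*: sample $Z$ afresh from $p_B$ conditioned on being disjoint from $B$. Otherwise put $Z=Y$. Every admissible triple then has positive probability.

Given $B$, the set $Z$ has the same law whether or not we redraw. Hence redrawing is independent of $Z$ given $B$, and
$$\pi(Y\ne Z\mid Z,B)\le\Pr(\text{redraw}\mid B)\le p_B(Y\cap B\ne\emptyset)+\delta<\eta.\qquad∎$$

### A.4 The joint construction

Fix $\delta$ and $\pi$ from Lemma A.2. For $\mathbf u=(u^1,\dots,u^c)\in\Omega^c$, use the functions of Lemma A.1 to define
$$F_Y(\mathbf u)=\sum_{Z,B}\pi(Y,Z,B)\prod_{j\in B}P_*(u^j)\prod_{j\in Z}(P_1+\xi)(u^j)\prod_{j\notin Z\cup B}P_0(u^j).$$
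Let $Z(\mathbf u)=\{j:\psi(u^j)>0\}$.

**Lemma A.3 (The properties of the joint construction).** *If $\theta\le1$ is small enough in terms of $\pi$ and $\eta$, then:*

1. *$F_Y\ge0$ for all $Y$, and $\sum_{Y\ne Z(\mathbf u)}F_Y(\mathbf u)\le\eta\sum_YF_Y(\mathbf u)$ for all $\mathbf u$;*
2. *$F_Y-p(Y)$ is orthogonal to $\prod_jh_j(u^j)$ whenever every $h_j$ is an $m$-junta and all but at most $k$ of them equal $1$.*

*Proof.* (1) The function $\xi$ vanishes outside the support of $P_*$. So if some $u^j$ lies in none of the three supports, every $F_Y(\mathbf u)$ is zero. Otherwise let $Z=Z(\mathbf u)$ and $B=\{j:P_*(u^j)>0\}$. Collecting the nonzero terms gives
$$F_Y(\mathbf u)=C(\mathbf u)\sum_{J\subseteq B}\pi(Y,Z\cup J,B\setminus J)\prod_{j\in J}\frac{\xi(u^j)}{P_*(u^j)},$$
where $C(\mathbf u)>0$ does not depend on $Y$. The sum is within $\theta$ of $\pi(Y,Z,B)$. The positivity of $\pi$ and item 3 of Lemma A.2 are finitely many strict inequalities, so they survive for small $\theta$.

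(2) Since $P_1+\xi\equiv_mP_0$,
$$\mathbb E\Big[F_Y\prod_jh_j\Big]=p(Y)\ \mathbb E_{B\mid Y}\prod_j\Big([\![j\in B]\!]\,\mathbb E[P_*h_j]+[\![j\notin B]\!]\,\mathbb E[P_0h_j]\Big).$$
Each factor with $h_j=1$ equals $1$, so at most $k$ factors remain. By $k$-wise independence the right side is
$$p(Y)\prod_j\mathbb E\big[(\delta P_*+(1-\delta)P_0)h_j\big]=p(Y)\prod_j\mathbb Eh_j.\qquad∎$$

### A.5 Proof of Theorem 1

**Parameters.** Fix $\delta$, $\pi$ and $\theta$ as above. Since $g=O(\sqrt m)$, we can choose $m$ so large that $g\le m$ and
$$a':=\frac{m(k+1)}{m+(k+1)g}>a.$$
Then fix a power of two $Q$ that is large enough for Lemma A.1. All these quantities, and all implied constants below, are independent of $\gamma$. For an integer $t$ to be chosen, put $N=t^m$ and $M=t^{k+1}$.

**The distributions.** An *address* $\mathbf b$ consists of an index $b_{j,0}\in[N]$ and indices $b_{j,1},\dots,b_{j,r}\in[M]$ for each label $j$. A *key* $v$ consists of tables $v_{j,i}:[N]\times[M]\to\{0,\dots,Q-1\}$ for $j\in[c]$ and $i\in[r]$. Together they determine a point $\mathbf u^v(\mathbf b)\in\Omega^c$ by
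$$u^j_i=v_{j,i}(b_{j,0},b_{j,i}).$$

For each $j\in[c]$ and each $g$-subset $J$ of $[r]$, form the one-hot encoding of $(b_{j,0},(b_{j,i})_{i\in J})$. Let $\mathbf x(\mathbf b)$ be the concatenation of these encodings, scaled to unit norm. This map is injective and does not depend on $v$. Its dimension is $d=c\binom rgNM^g$.

Let $D_v$ give $(\mathbf x(\mathbf b),Y)$ mass proportional to $F_Y(\mathbf u^v(\mathbf b))$, provided the total mass is positive. Let $D_0$ draw $\mathbf b$ uniformly and, independently, $Y\sim p$.

**Assumption 1 holds.** Since $\psi$ has degree $g$, we can write $\psi(u)=\sum_{|J|=g}\psi_J(u_J)$. For a fixed key, $\psi_J(u^j_J)$ is determined by the encoding indexed by $(j,J)$. Hence $\psi(u^j)=\langle\mathbf w_j,\mathbf x(\mathbf b)\rangle$ for a vector $\mathbf w_j$ with entries $O(1)$.

The polynomial $\psi$ has no zero on the fixed finite set $\Omega$. After normalizing $\mathbf w_j$, the margin is therefore at least $c_0/\sqrt d$ for a constant $c_0\in(0,1]$. Choose the largest $t$ with $c_0/\sqrt d\ge\gamma$. Then
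$$d\le\gamma^{-2}\qquad\text{and}\qquad\gamma=\Theta\big(t^{-(m+(k+1)g)/2}\big).$$
The noise condition is item 1 of Lemma A.3.

**A fixed query reveals little.** Draw all table entries independently and uniformly. For a query $\varphi$, let
$$\Delta_\varphi(v)=\mathbb E_{\mathbf b}\sum_Y\varphi(\mathbf x(\mathbf b),Y)\big(F_Y(\mathbf u^v(\mathbf b))-p(Y)\big),$$
where $\mathbf b$ is uniform. Encode each coordinate $u^j_i$ by $\log_2Q$ signs, and expand $F_Y-p(Y)$ in the characters of these signs. There are $O(1)$ terms, each with coefficient $O(1)$. By item 2 of Lemma A.3, a character $\chi$ with nonzero coefficient either involves more than $k$ of the blocks $u^j$, or involves more than $m$ coordinates of one block.

For two addresses $\mathbf b,\mathbf b'$, consider $\mathbb E_v[\chi(\mathbf u^v(\mathbf b))\chi(\mathbf u^v(\mathbf b'))]$. It equals $1$ if $(b_{j,0},b_{j,i})=(b'_{j,0},b'_{j,i})$ for every coordinate $(j,i)$ involved in $\chi$, and it equals $0$ otherwise. Since $|\varphi|\le1$, averaging over independent addresses gives
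$$\mathbb E_v\Big(\mathbb E_{\mathbf b}\big[\varphi(\mathbf x(\mathbf b),Y)\,\chi(\mathbf u^v(\mathbf b))\big]\Big)^2\le\max\{N^{-(k+1)},M^{-m}\}=t^{-m(k+1)}.$$
Thus $\|\Delta_\varphi\|_2=O(t^{-m(k+1)/2})=O(\gamma^{a'})$, uniformly in $\varphi$.

Moreover, $\Delta_\varphi$ is a polynomial of degree at most $\ell=cr\log_2Q$ in the signs of the key. Put $\tau=\gamma^a$ and $\zeta=(a'-a)/\ell$. For small $\gamma$, the polynomial tail bound gives
$$\Pr_v\big(|\Delta_\varphi|>\tau/4\big)\le\exp\big(-\Omega(\gamma^{-2\zeta})\big).\tag{3}$$

Let $\Delta_1$ correspond to the constant query $1$. If $|\Delta_\varphi|$ and $|\Delta_1|$ are at most $\tau/4$, then $D_v$ is well defined and
$$\big|\mathbb E_{D_v}\varphi-\mathbb E_{D_0}\varphi\big|=\frac{|\Delta_\varphi-\Delta_1\mathbb E_{D_0}\varphi|}{1+\Delta_1}\le\tau.\tag{4}$$

**Simulation.** Fix the learner's random coins, and answer every query by its expectation under $D_0$. This produces a list of queries and a predictor $H$, none of which depend on $v$. Append the queries $1$ and $L(H(\mathbf x),Y)$ to the list.

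The list has at most $\exp(\gamma^{-\zeta})+2$ entries. By (3), with probability $1-o(1)$ over $v$, every entry has $|\Delta_\varphi|\le\tau/4$. By averaging, some fixed key has this property with probability at least $0.99$ over the coins.

For that key, let the oracle return $\mathbb E_{D_0}\varphi$ whenever this is a valid answer, and $\mathbb E_{D_v}\varphi$ otherwise. By (4), with probability at least $0.99$ the learner follows the simulated run, and its risk is at least
$$\mathbb E_{D_0}L(H(\mathbf x),Y)-\tau\ \ge\ \inf_{\mathbf z}\mathbb E_{Y\sim p}L(\mathbf z,Y)-\tau.$$
The inequality holds because $Y$ is independent of $\mathbf x$ under $D_0$. For small $\gamma$ we have $\tau\le\epsilon/2$, and the other $\epsilon/2$ was used in Appendix A.3. ∎

## B Learning guarantees for Hamming and Subset Loss

### B.1 The relationship between parity errors and the two measures

The following bound on Krawtchouk polynomials is known in coding theory; see [21]. We include a proof.

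**Lemma B.1 (A random parity detects every mistake).** *For every nonempty $E\subseteq[c]$, we have $\Pr_{S\sim\nu}(|S\cap E|\text{ is odd})\ge1/K$.*

*Proof.* For $k=c$ the probability is $2^{c-1}/(2^c-1)\ge1/2$.

Otherwise put $N=c_k>2k$. Let $\phi_i(w)=\mathbb E(-1)^{|A\cap A'|}$, where $A$ and $A'$ are independent uniform subsets of $[N]$ of sizes $i$ and $w$. Fixing either set does not change this expectation. We have $\phi_i(w)=\phi_w(i)$ and $|\phi_i(N-w)|=|\phi_i(w)|$. Toggling the membership in $A'$ of a uniform element of $[N]$ shows that, with $h=N-2i$,
$$h\,\phi_i(w)=w\,\phi_i(w-1)+(N-w)\,\phi_i(w+1).$$
In particular $\phi_i(1)=h/N$ and $\phi_i(2)=(h^2-N)/(N(N-1))$.

Let $1\le i\le N/2$. Both of these values are at most $h/N$ in absolute value if $h\ge1$, and at most $2/N$ if $h=0$. For $2\le w\le i$ we have $h+w\le N-w$, so the recurrence gives
$$|\phi_i(w+1)|\le\max\{|\phi_i(w)|,|\phi_i(w-1)|\}.$$
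Hence for $1\le w\le i$ we get $|\phi_i(w)|\le1-2i/N$ if $i<N/2$, and $|\phi_i(w)|\le2/N$ if $i=N/2$.

Now let $1\le w\le N-1$. We claim that $|\phi_k(w)|\le1-2k/N$. We may assume $w\le N/2$, and then apply the preceding bound with $i=\max\{k,w\}$ and argument $\min\{k,w\}$. If $i=N/2$, then $N$ is even and $N-2k\ge2$, so the claim holds in this case too.

An odd intersection therefore has probability $(1-\phi_k(|E|))/2\ge k/N$ whenever $|E|<N$. The case $|E|=N$ occurs only for odd $k$, and then the probability is $1$. ∎

*Proof of Lemma 2.* The identity for $\lambda^h$ is the definition of $L_h$.

Suppose $\mathbf x$ is consistent, and let $E$ be the set of labels on which $H_{\mathbf W}(\mathbf x)$ and $\mathbf y$ differ. Then $e_S=1$ exactly when $|S\cap E|$ is odd. Lemma B.1 gives $\sum_SK\nu(S)e_S\ge[\![E\ne\emptyset]\!]=L_s$. The weights sum to $K$, so the inequality follows.

Suppose $\mathbf x$ is inconsistent. A smallest violating set $S$ has at least two elements, and $s_S\,s_{S\setminus\{j\}}\,s_{\{j\}}=-1$. On the other hand, $y_S\,y_{S\setminus\{j\}}\,y_{\{j\}}=1$ for every $\mathbf y$. So at least one of the three models errs, and
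$$\sum_{S'}\lambda^s_{S'}(e_{S'}-\eta)\ge\frac{1-3\eta}{1-3\eta}=1\ge L_s-K\eta.\qquad∎$$

### B.2 Learning guarantees of Algorithm $\mathcal A^k$

*Proof of Theorem 2.* Let $\mathbf w^*_S=\bigotimes_{j\in S}\mathbf w^*_j$, so that $\|\mathbf W^*\|^2\le c^k$. The score
$$\langle\mathbf w^*_S,\mathbf x^{\otimes|S|}\rangle=\prod_{j\in S}\langle\mathbf w_j^*,\mathbf x\rangle$$
has absolute value at least $\gamma^k$. Its sign equals $y_S$ whenever $\mathbf y=H^*(\mathbf x)$. So, conditionally on $\mathbf x$, Lemma 1 applies to every $S$ with $\gamma'=\gamma^k$. The weights are nonnegative and do not depend on $\mathbf y$. Summing over $S$ and averaging over $\mathbf x$ gives
$$\langle\mathbb E\mathbf G,\mathbf W^*-\mathbf W\rangle\ge\mathbb E\sum_S\lambda_S(e_S-\eta).$$

Consider a round whose risk estimates are accurate. If the algorithm stops, both claimed bounds hold. If it does not, the failed measure exceeds its target by at least $\epsilon/2$, and Lemma 2 gives
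$$\langle\mathbb E\mathbf G,\mathbf W^*-\mathbf W\rangle\ge\epsilon/2.\tag{5}$$
The weights sum to at most $\mu$, so $\|\mathbf G\|\le\Gamma:=\mu\gamma^{-k}$. Note that $\alpha=\epsilon/(16\Gamma^2)$. The potential $\Phi=\|\mathbf W-\mathbf W^*\|^2$ is initially at most $c^k$, and an update lowers it by
$$2\alpha\langle\hat{\mathbf G},\mathbf W^*-\mathbf W\rangle-\alpha^2\|\hat{\mathbf G}\|^2.\tag{6}$$

*Statistical queries.* The vector $\mathbf G/\Gamma$ lies in a unit ball of dimension at most $(cd)^k$. Mean estimation gives $\|\hat{\mathbf G}-\mathbb E\mathbf G\|\le\epsilon/(4c^{k/2})$ with $O((cd)^k)$ queries of the stated tolerance. In particular $\|\hat{\mathbf G}\|\le2\Gamma$.

As long as $\Phi\le c^k$, inequality (5) shows that (6) is at least
$$\frac{\alpha\epsilon}2-4\alpha^2\Gamma^2=\frac{\epsilon^2}{64\Gamma^2}.$$
By induction $\Phi$ decreases at every update, and there are at most $T$ updates.

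*Examples.* Let $\hat{\mathbf G}$ be $\mathbf G$ evaluated on one fresh example, and run at most $\lceil8T\rceil$ rounds. In each round, estimate the risks from $O(\epsilon^{-2}\log T)$ other fresh examples. By Hoeffding's inequality, all estimates are accurate with probability at least $7/8$.

Count the updates made before the run ends or an estimate is inaccurate. By (5) and (6), each of them lowers $\Phi$ by at least $\alpha\epsilon-\alpha^2\Gamma^2\ge\epsilon^2/(64\Gamma^2)$ in conditional expectation. Since $\Phi\ge0$, the expected count is at most $T$. By Markov's inequality it reaches $8T$ with probability at most $1/8$. The algorithm therefore succeeds with probability at least $3/4$.

Finally, each $\mathbf w_S$ is a linear combination of tensor powers of examples, and $\langle\mathbf x^{\otimes i},\mathbf x'^{\otimes i}\rangle=\langle\mathbf x,\mathbf x'\rangle^i$. All scores can thus be computed from the kernel. Since $|\mathcal S_k|\le T$, the total work is polynomial in $n$. ∎

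### B.3 Limits of all statistical query algorithms

*Proof of Theorem 3.* Each of the following distributions satisfies (1), so Theorem 1 applies to it.

1. Let $p([c])=\eta$ and $p(\emptyset)=1-\eta$. Every prediction has expected Hamming Loss at least $\eta$.
2. Let $q=\min\{\eta/k,1/(c+1)\}$. Put $p(\{j\})=q$ for each $j$, and $p(\emptyset)=1-cq\ge q$. Every prediction has expected Subset Loss at least $cq$.
3. Let each label be relevant independently with probability $\eta/k$. The most likely set is $\emptyset$, and its probability is $(1-\eta/k)^c\le e^{-c\eta/k}$. ∎

*Proof of Corollary 1.* Suppose the number of queries and the inverse tolerance are $O((cd/\gamma)^A)$ for an integer $A$. For fixed $c$, $d\le\gamma^{-2}$ and small $\gamma$, both are at most $\gamma^{-(3A+1)}$. Apply the last bound of Theorem 3 with $a=k=3A+1$. It forces the Subset Accuracy to be at most $e^{-c\eta/k}+\epsilon$, which is arbitrarily small for large $c$ and small $\epsilon$. ∎

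## C Learning guarantees for Ranking Loss

*Proof of Lemma 3.* We may assume $0<|Y|<c$. Let $e^+$ be the fraction of relevant labels that $H(\mathbf x)$ gets wrong, and let $e^-$ be the corresponding fraction of irrelevant labels.

Consider a pair of one relevant and one irrelevant label. If both are predicted wrongly, both score functions misorder the pair. If exactly one is predicted wrongly, exactly one score function does. If neither is, neither does. The left side of the lemma is therefore
$$e^+e^-+\tfrac12e^+(1-e^-)+\tfrac12(1-e^+)e^-=\tfrac12(e^++e^-).$$
One of $|Y|$ and $c-|Y|$ is at least $c/2$, so one of the two fractions is at most $2L_h$. The other is at most $L_s$. ∎

*Proof of Theorem 4.* By Lemma 3 and Theorem 2, one of $\mathbf f^+$ and $\mathbf f^-$ has ranking risk at most $K\eta/2+\eta+3\epsilon/2$. Choosing the one with the smaller estimated risk loses at most $\epsilon/2$.

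For the lower bound, use the second distribution in Appendix B.3. For any score vector $\mathbf f$,
$$\mathbb E_{Y\sim p}L_r(\mathbf f,Y)=\frac q{c-1}\sum_i\sum_{j\ne i}[\![f_i\le f_j]\!]\ge\frac q{c-1}\binom c2=\frac{cq}2.$$
Theorem 1 now gives the claim. ∎
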